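\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{On Classifying Processes with Few Words}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $p(n)$ be the number of words of length $n$ to which a stationary and
ergodic binary process gives positive probability. We show that the memory
length is infinite with probability at most $2\limsup p(n)/n^2$, and that the
constant $2$ is optimal. For every function $\varphi(n)\ge n+1$ we find the
supremum of this probability over the processes with $p\le\varphi$, and we
determine whether the finitarily Markovian property can be classified among
them. It can if $\varphi(n)=o(n^2)$, and it cannot if
$\varphi(n)=n+1+\epsilon n^2$ with $\epsilon>0$.
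\end{abstract}

\section{Introduction and Statement of Results}

In this paper a process is a stationary and ergodic binary time series
$\{X_n\}_{n=-\infty}^{\infty}$, and $X_m^n$ stands for $(X_m,\dots,X_n)$.
Suppose that the observed process is known to belong to a family $\cal H$. A
property can be classified within $\cal H$ in probability if there are
functions $g_n:\{0,1\}^n\to\{YES,NO\}$ such that, for each process in
$\cal H$, the value $g_n(X_1^n)$ tells correctly whether the property holds
with probability tending to one. The classification is pointwise if almost
surely only finitely many answers are wrong. The second requirement implies
the first.

Bailey (1976) proved that the mixing Markov chains of unspecified finite order
cannot be classified pointwise within the family of all processes. Morvai and
Weiss (2005a) ruled out both kinds of classification for all finite order
Markov chains, and for the following larger class.

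\bigskip
\noindent
{\bf Definition:} A word is admissible if it has positive probability. An
admissible word $w$ is a memory word if, for every admissible word $vw$, the
conditional probability of a one after $vw$ is the same as after $w$. The
memory length $K$ is the length of the shortest suffix of $X_{-\infty}^0$
which is a memory word, and $K=\infty$ if there is none. The process is
finitarily Markovian if $P(K=\infty)=0$.

\bigskip
\noindent
This terminology is that of Morvai and Weiss (2007). In zero entropy one gets
the finitarily deterministic processes of Kalikow, Katznelson and Weiss
(1992).

We ask how small $\cal H$ can be made before the negative result of Morvai and
Weiss breaks down. Size will be measured by the word complexity $p(n)$, the
number of admissible words of length $n$. Let ${\cal C}_\varphi$ be the family
of processes with $p(n)\le\varphi(n)$ for all $n\ge1$. If $\varphi(n)<n+1$ for
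some $n$, this family contains only periodic processes (Morse and Hedlund
(1938)). So we call $\varphi$ a {\it bound} if $\varphi(n)\ge n+1$ for all
$n$, and we consider only bounds.

The earlier results lie at the two ends of this scale. The non finitarily
Markovian processes in Lemma 2 of Morvai and Weiss (2005a) are built from a
process in which all words are admissible, and their complexity is
exponential. If on the other hand $\liminf p(n)/n<\infty$, then only finitely
many infinite pasts have two admissible continuations, and it follows that the
process is finitarily Markovian. (For this standard count see Donoso, Durand,
Maass and Petite (2016).) Several other phenomena are known to appear as soon
as the complexity is superlinear: uncountably many ergodic measures (Cyr and
Kra (2020)), failure of the loosely Bernoulli property (Cyr, Johnson, Kra and
\c{S}ahin (2020)), and mixing (Creutz (2022)). For the present problem the
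threshold turns out to be quadratic. The following quantity locates it
exactly.

\bigskip
\noindent
{\bf Definition:} For a positive function $\varphi$ on the positive integers
let
$$
\Lambda(\varphi)=\inf_{L\ge1}\ \limsup_{a\to\infty}\ \inf_{n\ge a}\
\frac{2\varphi(n)}{n\min(n,La)},
$$
where $L$, $a$ and $n$ are integers.

\bigskip
\noindent
Using $\min(n,La)\le n$ on one side and taking $n=a$ on the other, we get
\begin{equation}\label{sandwich}
2\liminf_{n\to\infty}\frac{\varphi(n)}{n^2}\le\Lambda(\varphi)\le
2\limsup_{n\to\infty}\frac{\varphi(n)}{n^2}.
\end{equation}

\begin{example}
If $\varphi(n)=n+1+\beta n^s$ with $\beta>0$, then $\Lambda(\varphi)$ is $0$,
$2\beta$ or $\infty$ according as $s<2$, $s=2$ or $s>2$. For irregular bounds
(\ref{sandwich}) does not decide whether $\Lambda$ vanishes. Let
$a_k=2^{k!}$, let $\varphi(1)=\psi(1)=2$, and put $\varphi(n)=a_kn$ and
$\psi(n)=ka_kn$ for $a_k\le n<a_{k+1}$. Then $\varphi(n)=n^2$ infinitely
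often, but $\Lambda(\varphi)=0$. (Take $L=l^2$. For large $a$ one of the
intervals $(a,la]$, $(la,l^2a]$ contains no $a_k$, and at its right end
$\varphi(n)\le n^2/l$.) In contrast $\psi(n)=n^{1+o(1)}$ along a subsequence,
but $\Lambda(\psi)=\infty$. (Take $a=a_k$.)
\end{example}

\begin{example}
For the property of being a finite order Markov chain no bound helps. Let
$X_n=\lfloor(n+1)\alpha+\theta\rfloor-\lfloor n\alpha+\theta\rfloor$, where
$0\le\alpha\le1$ and $\theta$ is uniform on $[0,1]$. These processes have
$p(n)\le n+1$, and their finite dimensional distributions are continuous in
$\alpha$. They are periodic for rational $\alpha$, and Sturmian, hence not
Markov, for irrational $\alpha$. A classification would make the indicator of
the rationals a pointwise limit of continuous functions, which it is not.
(The same obstruction is familiar for coin tossing, cf. Cover (1973) and Dembo
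and Peres (1994).) All these processes are finitarily Markovian, so the
example does not bear on our question.
\end{example}

\noindent
Call a process strictly ergodic if the frequency of each word within the
admissible words of length $n$ tends to its probability uniformly as
$n\to\infty$. Its support is then minimal and uniquely ergodic. The first
theorem says how many words infinite memory requires.

\begin{theorem}\label{thm1}
Every process satisfies
$$
P(K=\infty)\le\Lambda(p)\le2\limsup_{n\to\infty}\frac{p(n)}{n^2}.
$$
In particular, a process with $p(n)=o(n^2)$ is finitarily Markovian. For every
$0<c<1$ there is a strictly ergodic process for which all three quantities are
equal to $c$.
\end{theorem}

\noindent
The second theorem shows that this is the only obstacle to a counterexample.

\begin{theorem}\label{thm2}
Let $\varphi$ be a bound and let $0<c<\min(1,\Lambda(\varphi))$. Suppose that
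the functions $g_n:\{0,1\}^n\to\{YES,NO\}$ satisfy
\begin{equation}\label{accept}
\limsup_{n\to\infty}P(g_n(X_1^n)=YES)=1
\end{equation}
for every periodic process in ${\cal C}_\varphi$. Then (\ref{accept}) also
holds for some strictly ergodic process in ${\cal C}_\varphi$ with
$P(K=\infty)\ge c$.
\end{theorem}

\begin{corollary}\label{cor1}
For every bound $\varphi$,
$$
\sup_{{\cal C}_\varphi}P(K=\infty)=\min(1,\Lambda(\varphi)).
$$
The finitarily Markovian property can be classified within
${\cal C}_\varphi$, pointwise or in probability, if and only if
$\Lambda(\varphi)=0$.
\end{corollary}

\begin{remark}
Theorem 1 of Morvai and Weiss (2005a) starts from functions which accept all
Markov chains and reject all non finitarily Markovian processes, and produces
a process on which they oscillate. By Theorem~\ref{thm2} there are no such
functions, even if they need only accept periodic processes, reject strictly
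ergodic non finitarily Markovian ones, and do so when
$p(n)\le n+1+\epsilon n^2$ for all $n$. The restriction $c<1$ cannot be
dropped: by Lemma~\ref{special} below, zero entropy and $P(K=\infty)=1$ force
$p(n)=2^n$.
\end{remark}

\noindent
Weaker forms of classification fail at the same threshold. We give
${\cal C}_\varphi$ the topology of convergence of finite dimensional
distributions.

\begin{theorem}\label{thm3}
Let $\varphi$ be a bound with $\Lambda(\varphi)>0$. The finitarily Markovian
processes form an $F_{\sigma\delta}$ subset of ${\cal C}_\varphi$ which is not
a $G_{\delta\sigma}$.
\end{theorem}

\begin{corollary}\label{cor2}
Let $\varphi$ be a bound with $\Lambda(\varphi)>0$. Within ${\cal C}_\varphi$,
\begin{itemize}
\item there are no functions $g_n$ for which the condition ``almost surely
$g_n(X_1^n)=YES$ infinitely often'' characterizes the finitarily Markovian
processes, or characterizes the remaining ones;
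\item there are no functions $g_{k,n}$ for which
$\lim_{k}\lim_{n}P(g_{k,n}(X_1^n)=YES)$ is one for the finitarily Markovian
processes and zero for the remaining ones.
\end{itemize}
\end{corollary}

\begin{remark}
Thus the finitarily Markovian class is strictly harder to recognize than the
class of Markov chains. Morvai and Weiss (2005b) gave estimators $\chi_n$
which converge almost surely to the order of the process if it is Markov, and
to infinity if it is not. So the non Markov processes are those for which
$\chi_n$ exceeds all its earlier values infinitely often, and the answers to
``is $\chi_n\le k$?'' identify the Markov chains in a double limit.
\end{remark}

\noindent
Finally, the exponent two remains critical if only mixing processes are
allowed.

\begin{theorem}\label{thm4}
Let $\varphi(n)/n^2\to\infty$, and let $\cal H$ consist of the mixing
processes with $p(n)\le\varphi(n)$ for all sufficiently large $n$. If
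(\ref{accept}) holds for every finitarily Markovian process in $\cal H$, then
it holds for some process in $\cal H$ with $P(K=\infty)\ge1/2$.
\end{theorem}

\noindent
We do not know whether $\Lambda(\varphi)>0$ suffices in Theorem~\ref{thm4}.

Defeating a classifier by successive small perturbations is an idea of Bailey
(1976), used also by Ornstein and Weiss (1990) and by Morvai and Weiss
(2005a). The work here lies in keeping count of the words that the
perturbations create. The lower bound on $p$ rests on the critical
factorization theorem, whose connection with word complexity was studied by
Mignosi and Restivo (2012). Theorem~\ref{thm4} starts from the examples of
Creutz (2022).

\section{Proofs}

Call a word $w$ {\it special} if both $w0$ and $w1$ are admissible. There are
$p(m+1)-p(m)$ special words of length $m$, where $p(0)=1$, and a suffix of a
special word is special. Let $R$ be the event that all finite suffixes of
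$X_{-\infty}^0$ are special, so that
$P(R)=\lim_m P(X_1^m\mbox{ is special})$.

\begin{lemma}\label{special}
Every process satisfies $P(K=\infty)\le P(R)$. Equality holds if the entropy
rate is zero, and in particular if $p$ grows at most polynomially.
\end{lemma}
{\bf Proof:}
If $w$ is admissible and not special, then only one letter can follow $w$, and
the same letter must follow each admissible $vw$. So $w$ is a memory word,
which gives the inequality. In zero entropy $P(X_1=1|X_{-\infty}^0)$ is almost
surely $0$ or $1$. If $w$ is a memory word, then by martingale convergence
this variable equals the conditional probability of a one after $w$, almost
surely on the event that the past ends in $w$. That probability is therefore
$0$ or $1$, and $w$ is not special. This proves Lemma~\ref{special}.

\begin{lemma}\label{lower}
Every process satisfies $P(R)\le\Lambda(p)$.
\end{lemma}
{\bf Proof:}
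We may assume that $\rho=P(R)>0$. Then there are special words of all lengths
and $p$ is unbounded. By ergodicity the event that $X_1^\infty$ has period $d$
has probability zero or one, and the latter would give $p\le2^d$. So
$X_1^\infty$ is almost surely not periodic. By the ergodic theorem we can fix
a realization $x$ such that $x_1^\infty$ is not periodic and the set
$$
G=\{t\ge1:\mbox{ all finite suffixes of $x_{-\infty}^t$ are special}\}
$$
has density $\rho$. Let $r(m)$ be the number of different words
$x_{t-m+1}^t$ with $t\in G$. Then $r$ is nondecreasing and
$r(m)\le p(m+1)-p(m)$.

By Lemmas~\ref{prefix} and~\ref{critical} in the Appendix, there are
arbitrarily large $N$ and positions $1\le z<N$ with the following property.
For every $m\le q=\lfloor N/2\rfloor$, the words $x_{t-m+1}^t$ with
$z<t\le z+m$ are pairwise different. Since $|G\cap[1,t]|=\rho t+o(N)$
uniformly in $t\le2N$, we obtain
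$$
r(m)\ge|G\cap(z,z+m]|\ge\rho m-\epsilon_Nq\qquad(m\le q),
$$
where $\epsilon_N\to0$. By monotonicity $r(m)\ge\rho\min(m,q)-\epsilon_Nq$ for
all $m$. Sum this over $0\le m<n$ and use $\min(m,q)\ge(m/n)\min(n,q)$ to get
$$
p(n)\ge\frac{\rho}{2}(n-1)\min(n,q)-\epsilon_Nqn .
$$
Now fix $L$ and put $a=\lfloor q/L\rfloor$. For $n\ge a$ we have
$\min(n,q)\ge\min(n,La)\ge a$, and so
$$
\inf_{n\ge a}\frac{2p(n)}{n\min(n,La)}\ge
\rho\left(1-\frac1a\right)-2\epsilon_N\frac qa .
$$
Along our values of $N$ we have $a\to\infty$ and $q/a\to L$, so the right side
tends to $\rho$. This proves Lemma~\ref{lower}.

\bigskip
\noindent
{\bf Construction:}
We define words $B_j$ of length $q_j$, together with nonempty sets
$T_j\subseteq\{1,\dots,q_j\}$ of {\it marked} positions. The pair $B_1,T_1$ is
arbitrary. Write $(B)^s$ for $s$ consecutive copies of a word $B$, and let
$E_j(t)$ be the prefix of $B_j$ of length $t$ with its last letter changed. At
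step $j$ we choose a nonempty set $D_j=\{t_1,\dots,t_d\}\subseteq T_j$ and
integers $U_j\ge S_j\ge j$ and $M_j\ge1$, and we put
\begin{eqnarray*}
H_j&=&(B_j)^{S_j}E_j(t_1)\,(B_j)^{S_j}E_j(t_2)\cdots(B_j)^{S_j}E_j(t_d),\\
B_{j+1}&=&H_j\,(B_j)^{U_j}\,(B_j)^{M_j}.
\end{eqnarray*}
The {\it children} of a position $t\in T_j$ are the $M_j$ positions of
$B_{j+1}$ which correspond to $t$ in the last $M_j$ copies of $B_j$. Let
$T_{j+1}$ be the set of all children of marked positions. The role of $H_j$ is
to make the pasts of the positions in $D_j$ special. The $U_j$ unmarked copies
keep later changes away from $H_j$.

Put $\ell_j=S_jq_j$ and $c_j=|T_j|/q_j$. The $\ell_j$ increase to infinity,
and
\begin{equation}\label{ratio}
\frac{c_{j+1}}{c_j}=\frac{M_jq_j}{q_{j+1}}=1-\frac{|H_j|+U_jq_j}{q_{j+1}},
\end{equation}
so the $c_j$ decrease to a limit $c_\infty$. Let $P_j$ be the law of the
periodic sequence $\cdots B_jB_jB_j\cdots$ with uniformly distributed phase,
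and let $p_j\le q_j$ be its complexity.

\begin{lemma}\label{limit}
The laws $P_j$ converge to the law $P$ of a strictly ergodic process, whose
admissible words are the subwords of the words $B_k$. For all $j$, $N$ and
$A\subseteq\{0,1\}^N$,
\begin{equation}\label{close}
|P(X_1^N\in A)-P_j(X_1^N\in A)|\le\frac{N+1}{S_j}.
\end{equation}
\end{lemma}
{\bf Proof:}
A {\it $j$-segment} is a word $(B_j)^sE_j(t)$ with $t\in T_j$ and
$S_j\le s\le S_j+U_j+M_j$. If $t\in T_{j+1}$ is a child of $t'$, then
$E_{j+1}(t)=H_j(B_j)^uE_j(t')$ with $U_j\le u<U_j+M_j$. Hence every
$(j+1)$-segment is a concatenation of $j$-segments; the copies of $B_j$ at the
end of each $B_{j+1}$ are joined to the segment that follows them. Let
$\cal L$ be the set of subwords of the words $B_k$. Each $B_k$ is a prefix of
$B_{k+1}$ and of a $k$-segment. Therefore, for every $j$, each word of
$\cal L$ occurs in a concatenation of $j$-segments.

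The segment $(B_j)^sE_j(t)$ has at most $(s+1)q_j$ positions, and at least
$(s-N)q_jP_j(X_1^N\in A)$ of them begin a word from $A$. For fixed $j$ the
segments have bounded length. So the frequency of $A$ in a word of $\cal L$ of
length $n$ is at least
$$
P_j(X_1^N\in A)-\frac{N+1}{S_j}-o(1),
$$
uniformly as $n\to\infty$. The complement of $A$ gives the corresponding upper
estimate. Since $S_j\to\infty$, the frequencies converge uniformly, and their
limits satisfy (\ref{close}). These limits define a stationary law $P$ whose
admissible words belong to $\cal L$. Conversely, $B_j$ occurs with gaps at
most $2q_j$ in a concatenation of $j$-segments, so all words of $\cal L$ are
admissible. The uniform convergence gives ergodicity and strict ergodicity.
This proves Lemma~\ref{limit}.

\begin{lemma}\label{count}
For $\ell_j<n\le\ell_{j+1}$ the complexity of $P$ satisfies
\begin{equation}\label{upper}
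p(n)\le4q_jn+\frac{c_j}{2}\,n\min(n,2q_{j+1})\,I_{\{n>U_jq_j\}}.
\end{equation}
If $B_1$ consists of zeros, then $p(n)\le n+1$ for $n\le\ell_1$. For any $B_1$,
\begin{equation}\label{kappa}
\limsup_{j\to\infty}\frac{|D_j|}{q_j}\le P(K=\infty)\le
2\limsup_{n\to\infty}\frac{p(n)}{n^2}\le c_\infty .
\end{equation}
\end{lemma}
{\bf Proof:}
Let $w_h(i)$ be the number of different words of length $i$ which end at a
marked position in the sequence $\cdots B_hB_h\cdots$. We first show that
\begin{equation}\label{split}
p(n)\le p_h(n)+\sum_{i=1}^nw_h(i)\qquad(n\le\ell_h).
\end{equation}
Place an admissible word of length $n$ in a concatenation of $h$-segments. The
segments are longer than $n$, so the word contains the last letter of at most
one of them. If it contains none, it is counted by $p_h(n)$. Suppose that its
$i$-th letter ends a segment. Then its first $i$ letters form a word counted
by $w_h(i)$, with the last letter changed, and the other $n-i$ letters are the
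beginning of $(B_h)^{S_h}$. This gives (\ref{split}). If $B_1$ consists of
zeros, then $p_1=w_1=1$, and we get $p(n)\le n+1$ for $n\le\ell_1$.

Now take $h=j+1$. The sequence $\cdots B_{j+1}B_{j+1}\cdots$ is a
concatenation of $j$-segments, with $|D_j|\le q_j$ segments in each period. At
most $|D_j|n$ windows of length $n$ per period contain the end of a segment,
and the other windows show words counted by $p_j(n)$. Thus
$$
p_{j+1}(n)\le q_j+q_jn\le2q_jn .
$$
Next consider a word of length $i$ ending at a position of $T_{j+1}$. At most
$q_j$ different such words lie inside the final run $(B_j)^{U_j+M_j}$. For the
others, the marked position is among the first $i-1$ positions of that run.
There is no such position if $i\le U_jq_j$. In any case there are at most
$c_ji$ of them, because the first copy of $B_j$ in the run is unmarked, and at
most $|T_{j+1}|\le c_jq_{j+1}$. Thus
$$
w_{j+1}(i)\le q_j+c_j\min(i,q_{j+1})\,I_{\{i>U_jq_j\}} .
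$$
Insert the last two estimates in (\ref{split}). Since
$\sum_{i\le n}\min(i,Q)\le\frac n2\min(n,2Q)+\frac n2$, we obtain
(\ref{upper}).

For $n>\ell_j$ we have $q_j\le n/j$, so (\ref{upper}) gives the last
inequality in (\ref{kappa}) and shows that the entropy rate is zero. The
middle inequality follows from Lemmas~\ref{special} and~\ref{lower} and
(\ref{sandwich}). For the first, let $m\le\ell_j$ and $t\in D_j$, and take the
word of length $m$ which precedes position $t$ in $\cdots B_jB_j\cdots$. It is
followed by the $t$-th letter of $B_j$ inside $(B_j)^{U_j+M_j}$, and by the
opposite letter inside $H_j$. So it is special for $P$. If $A$ denotes the set
of words of length $m$ which are special for $P$, this shows that
$P_j(X_1^m\in A)\ge|D_j|/q_j$. Let $j\to\infty$, then $m\to\infty$, and apply
Lemma~\ref{special}. This proves Lemma~\ref{count}.

\bigskip
\noindent
{\bf Proof of Theorem~\ref{thm1}:}
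The inequalities are Lemma~\ref{special}, Lemma~\ref{lower} and
(\ref{sandwich}). For the example take $B_1=0$, $T_1=\{1\}$, $D_j=T_j$ and
$S_j=j$. Then $c_1=1$. As $U_j$ and $M_j$ vary, the ratio (\ref{ratio}) runs
through a dense subset of $(0,1)$, so we can arrange that $c<c_{j+1}<c+1/j$
for all $j$. Both ends of (\ref{kappa}) are then equal to $c$. This proves
Theorem~\ref{thm1}.

\bigskip
\noindent
{\bf Proof of Theorem~\ref{thm2}:}
Choose $c<c_1<\lambda<\min(1,\Lambda(\varphi))$ with $c_1$ rational, and
numbers $0<\delta_j<1$ with $c_1\prod_j(1-\delta_j)\ge c$. Let $B_1$ be a word
of zeros in which a fraction $c_1$ of the positions is marked. Since
$\lambda<\Lambda(\varphi)$, for every $L$ there are arbitrarily large $a$ such
that
\begin{equation}\label{room}
\varphi(n)\ge\frac\lambda2\,n\min(n,La)\quad\mbox{for all }n\ge a .
\end{equation}
In particular $\varphi(n)/n\to\infty$. Call step $j$ of the construction
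{\it good} if
\begin{itemize}
\item[(a)] $4q_jn\le(1-c_1/\lambda)\varphi(n)$ for all $n>\ell_j$,
\item[(b)] $\frac\lambda2n\min(n,2q_{j+1})\le\varphi(n)$ for all $n>U_jq_j$,
\item[(c)] $c_{j+1}\ge(1-\delta_j)c_j$.
\end{itemize}

We claim that, whatever the earlier steps and the set $D_j$, every
sufficiently large $S_j$ can be completed to a good step. Condition (a) holds
for large $S_j$ because $\varphi(n)/n\to\infty$. Fix such an $S_j$, which
determines $H_j$. Take $L\ge2+6/\delta_j$, then $a\ge|H_j|$ satisfying
(\ref{room}), and put $U_j=\lceil a/q_j\rceil$. We have $U_j\ge S_j$,
$q_j\le a$ and $|H_j|+U_jq_j\le3a$. Let $M_j$ be the largest integer for which
$q_{j+1}\le La/2$. It is positive because $L>8$. Condition (b) now follows
from (\ref{room}). By maximality $q_{j+1}\ge La/2-a\ge3a/\delta_j$, and
(\ref{ratio}) gives (c). The claim is established.

If all steps are good, then $c_\infty\ge c$ by (c). Moreover
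$P\in{\cal C}_\varphi$. Indeed, by Lemma~\ref{count} we have
$p(n)\le n+1\le\varphi(n)$ for $n\le\ell_1$, and for larger $n$ conditions (a)
and (b) give
$$
p(n)\le\left(1-\frac{c_1}{\lambda}\right)\varphi(n)
+\frac{c_1}{\lambda}\varphi(n)=\varphi(n).
$$
It follows that $P_j\in{\cal C}_\varphi$ as soon as the first $j-1$ steps are
good. To see this, continue with good steps in any way. For $n\le q_j$ the
words counted by $p_j(n)$ occur in $B_jB_j$, which is admissible for the limit
process, so $p_j(n)\le\varphi(n)$. For $n>q_j$ we have
$p_j(n)\le q_j<\varphi(n)$.

Now run the construction with $D_j=T_j$. Suppose that $j-1$ good steps have
been made. The hypothesis applies to $P_j$, so there is an $N_j\ge j$ with
$P_j(g_{N_j}(X_1^{N_j})=YES)>1-1/j$. Make a good step with
$S_j\ge j(N_j+1)$. The limit process is strictly ergodic and belongs to
${\cal C}_\varphi$. It has $P(K=\infty)\ge c$ by (\ref{kappa}), and by
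(\ref{close})
$$
P(g_{N_j}(X_1^{N_j})=YES)>1-\frac2j\quad\mbox{for all }j.
$$
This proves Theorem~\ref{thm2}.

\bigskip
\noindent
{\bf Proof of Corollary~\ref{cor1}:}
The formula follows from Theorem~\ref{thm1}, the monotonicity of $\Lambda$,
and Theorem~\ref{thm2} applied to the constant answer $YES$. If
$\Lambda(\varphi)=0$, that answer is always correct. If $\Lambda(\varphi)>0$,
a classification would satisfy (\ref{accept}) for the periodic processes in
${\cal C}_\varphi$, which are Markov chains. It would then fail on the process
of Theorem~\ref{thm2}. This proves Corollary~\ref{cor1}.

\bigskip
\noindent
{\bf Proof of Theorem~\ref{thm3}:}
Write $P(w)$ for the probability of a word. A word $w$ is a memory word or
inadmissible exactly when $P(vw1)P(w)=P(w1)P(vw)$ for all $v$, and this is a
closed condition on $P$. The probability $P(K\le k)$ is the sum of $P(w)$ over
the words of length $k$ which satisfy it, so it is upper semicontinuous in
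$P$. The finitarily Markovian processes therefore form the $F_{\sigma\delta}$
set $\bigcap_m\bigcup_k\{P:P(K\le k)\ge1-1/m\}$.

For the other assertion we use the following fact (Kechris (1995), Section
23.A). In the space of sequences $\alpha=(\alpha_j)$ of positive integers,
with the product topology, the set $\{\alpha:\alpha_j\to\infty\}$ is not a
$G_{\delta\sigma}$. It is enough to find a continuous map
$\alpha\mapsto P^\alpha\in{\cal C}_\varphi$ such that $P^\alpha$ is finitarily
Markovian exactly when $\alpha_j\to\infty$.

Fix $0<c<\min(1,\Lambda(\varphi))$, and take $B_1$, $T_1$ and the notion of a
good step from the proof of Theorem~\ref{thm2}. Choose $t_1^*\in T_1$, and
during the construction let $t_{j+1}^*$ be the first child of $t_j^*$. For
$h\le j$ let $T_{j,h}\subseteq T_j$ be the set of descendants of $t_h^*$, with
$T_{h,h}=\{t_h^*\}$. These sets decrease in $h$. All marked positions of one
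level have equally many children, so $|T_{j,h}|/q_j=c_j/|T_h|$. If all steps
are good, this gives
\begin{equation}\label{family}
\frac{c}{|T_h|}\le\frac{|T_{j,h}|}{q_j}\le\frac1{q_h}.
\end{equation}
Given $\alpha$, use $D_j=T_{j,\min(j,\alpha_j)}$, listed in increasing order,
and the lexicographically first triple $(S_j,U_j,M_j)$ which makes step $j$
good. Let $P^\alpha\in{\cal C}_\varphi$ be the limit. The law $P_j$ depends
only on $\alpha_1,\dots,\alpha_{j-1}$, and $S_j\ge j$, so the map is
continuous by (\ref{close}).

Suppose that $\alpha_j\le h$ for infinitely many $j$. Then
$D_j\supseteq T_{j,h}$ infinitely often, and $P^\alpha(K=\infty)>0$ by
(\ref{kappa}) and (\ref{family}). Suppose instead that $\alpha_j\to\infty$.
For each $h$ there is a $J\ge h$ with $D_j\subseteq T_{j,h}$ for all $j\ge J$.
The steps from $J$ on are then also an instance of the construction, started
from the word $B_J$ with the smaller marked set $T_{J,h}$, and with the same
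limit process. Applying (\ref{kappa}) to this instance and using
(\ref{family}), we find $P^\alpha(K=\infty)\le1/q_h$. Since $h$ is arbitrary,
$P^\alpha$ is finitarily Markovian. This proves Theorem~\ref{thm3}.

\bigskip
\noindent
{\bf Proof of Corollary~\ref{cor2}:}
The probability that $g_n(X_1^n)=YES$ for some $n\ge m$ is lower
semicontinuous in $P$. So the processes for which it equals one for all $m$
form a $G_\delta$ set. This set and its complement are both
$G_{\delta\sigma}$. A double limit of continuous functions is of Baire class
two, so the set where it exceeds $1/2$ is also a $G_{\delta\sigma}$. In each
case Theorem~\ref{thm3} applies. This proves Corollary~\ref{cor2}.

\bigskip
\noindent
{\bf Proof of Theorem~\ref{thm4}:}
Choose a nondecreasing integer function $\omega(n)\to\infty$ with
$1\le\omega(n)\le n$, such that $2n^2\omega(n)^2\le\varphi(n)$ for large $n$.
Theorem A of Creutz (2022), whose examples are binary, provides for every $f$
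with $f(m)/m\to\infty$ a nonperiodic mixing process of complexity $o(f(m))$.
So there is such a process $\{Z_n\}$ whose complexity satisfies
\begin{equation}\label{creutz}
p_Z(m)\le m\,\omega(\lfloor\sqrt m\rfloor)\qquad(m\ge m_0).
\end{equation}
We take its support $\Omega\subseteq\{0,1\}^{\mathbb Z}$ as the probability
space, and write $\sigma$ for the shift. By a cylinder we mean a nonempty
subset of $\Omega$ obtained by fixing the coordinates in a finite interval
containing $0$. Cylinders have positive probability. Let $V_1,V_2,\dots$ list
every cylinder infinitely often.

We define cylinders $F_j$ and clopen sets
$\Omega=A_0\supseteq A_1\supseteq\cdots$. At stage $j$ choose a cylinder
inside $V_j\cap A_{j-1}$, or inside $A_{j-1}$ if this intersection is empty.
By Lemma~\ref{prefix}, its defining word can be prolonged to the right to an
arbitrarily long admissible word $u_j$ whose least period exceeds $|u_j|/2$.
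Let $F_j$ be the smaller cylinder so obtained. Call $t$ a {\it site of level
$j$} of the point $z$ if $\sigma^tz\in F_j$. Two sites of level $j$ are more
than $|u_j|/2$ apart, so $P(F_j)\le2/|u_j|$. Put
$d_j=\lfloor2^{-j-4}|u_j|\rfloor$, and let $A_j$ consist of the points of
$A_{j-1}$ with no site of level $j$ in $[-d_j,d_j]$. We take $u_j$ so long
that, with $d_0=m_0$,
\begin{equation}\label{long}
d_j>d_{j-1},\qquad\omega(d_j)\ge2^{j+6},\qquad
|u_j|\ge2^{j+1}N_i\ \ (i<j),
\end{equation}
where the integers $N_i$ were fixed at the earlier stages as described below.
Since $P(A_{j-1}\setminus A_j)\le6d_j/|u_j|\le2^{-j-1}$, all the $A_j$ and
their intersection $A$ have probability at least $1/2$. In particular the
induction can be continued. Because $F_k\subseteq A_i$ for $i<k$, a site has
only one level, and
\begin{equation}\label{apart}
\mbox{different sites of levels $i\le k$ are more than $d_i$ apart.}
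\end{equation}

Let $\{X_n^{(j)}\}$ be obtained from $\{Z_n\}$ by changing the letters at the
sites of level at most $j$, and $\{X_n\}$ by changing them at all sites. These
are stationary codings of $\{Z_n\}$, hence mixing. The complexity of
$\{X_n^{(j)}\}$ is at most $p_Z(n+2|u_j|)=O(n^{3/2})$. So this process belongs
to $\cal H$, and it is finitarily Markovian by Theorem~\ref{thm1}. We end
stage $j$ by choosing $N_j\ge j$ such that $g_{N_j}$ answers $YES$ on it with
probability greater than $1-1/j$. By (\ref{long}), the processes $\{X_n\}$ and
$\{X_n^{(j)}\}$ differ somewhere in $[1,N_j]$ with probability at most
$N_j\sum_{k>j}2/|u_k|\le2^{-j}$. Hence $\{X_n\}$ satisfies (\ref{accept}).

Let $d_j<n\le d_{j+1}$ with $j\ge1$. By (\ref{apart}), a window of length $n$
contains at most one site of level greater than $j$. Also
$|u_j|\le2^{j+4}n$, so $n+2|u_j|\le2^{j+6}n\le n\omega(n)\le n^2$. By
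(\ref{creutz}) the complexity of $\{X_n\}$ satisfies
$$
p(n)\le(n+1)\,p_Z(n\omega(n))\le2n^2\omega(n)^2 .
$$
Thus $\{X_n\}$ belongs to $\cal H$ and has zero entropy rate.

It remains to estimate $P(K=\infty)$. Let $z\in A$ and let $x$ be the
corresponding realization of $\{X_n\}$. Discarding a null set, we may assume
that all subwords of $x$ are admissible for $\{X_n\}$. Given $m$, choose
$J\ge1$ with $d_J\ge m$, and a cylinder $V$ containing $z$ on which
$(X_{-m}^{(J)},\dots,X_0^{(J)})$ is constant. The constant value is
$x_{-m}^0$, since $z$ has no site of level greater than $J$ in $[-m,0]$. Take
$j>J$ with $V_j=V$. As $z\in V\cap A_{j-1}$, we have $F_j\subseteq V$. For a
point of $F_j$, the only site of level greater than $J$ in $[-m,0]$ is $0$, by
(\ref{apart}). So on $F_j$ the word $X_{-m}^0$ is $x_{-m}^0$ with its last
letter changed. Therefore $x_{-m}^{-1}$ is special for every $m$, and
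Lemma~\ref{special} gives $P(K=\infty)\ge P(A)\ge1/2$. This proves
Theorem~\ref{thm4}.

\section{Appendix}

Here are the two facts about periods of words which were needed above. A
period of $x_1^N$ is an integer $d\ge1$ such that $x_i=x_{i+d}$ for
$1\le i\le N-d$. The first lemma is a familiar argument of the type due to
Fine and Wilf (1965).

\begin{lemma}\label{prefix}
If $x_1^\infty$ is not periodic, then for infinitely many $N$ the least period
of $x_1^N$ exceeds $N/2$.
\end{lemma}
{\bf Proof:}
The least period $\pi(N)$ of $x_1^N$ is nondecreasing, and it is unbounded
because the sequence is not periodic. Take any of the infinitely many $N$ with
$d=\pi(N-1)<e=\pi(N)$. If $d+e<N$, then
$$
x_N=x_{N-e}=x_{N-e-d}=x_{N-d},
$$
and $d$ would be a period of $x_1^N$. Hence $2e>d+e\ge N$. This proves
Lemma~\ref{prefix}.

\begin{lemma}\label{critical}
Let $x$ be a two sided sequence, let $N\ge2$, and suppose that the least
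period of $x_1^N$ exceeds $N/2$. Then there is a position $1\le z<N$ such
that, for every $m\le N/2$, the words $x_{t-m+1}^t$ with $z<t\le z+m$ are
pairwise different.
\end{lemma}
{\bf Proof:}
We use the critical factorization theorem of C\'esari, Vincent and Duval (see
Lothaire (1983), Chapter 8). It says that a word of length at least two and
least period $\pi$ can be written as $uv$, with $u$ and $v$ nonempty, so that
the following holds. If $y$ is a nonempty word, one of $y,u$ is a suffix of
the other, and one of $y,v$ is a prefix of the other, then $|y|\ge\pi$.

Apply this to $x_1^N$ and let $z=|u|$. Suppose that the words of length $m$
ending at $t$ and at $t+d$ coincide, where $z<t<t+d\le z+m$. Then
$x_i=x_{i+d}$ for $t-m<i\le t$, and this range contains all $i$ with
$z-d<i\le z$. The word $y=x_{z-d+1}^z=x_{z+1}^{z+d}$ therefore has the
properties above. But its length is $d<m\le N/2<\pi$, a contradiction. This
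proves Lemma~\ref{critical}.

\end{document}
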